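# Sufficiency for nonlinear optimal control problems on time scales without controllability: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Šimon Hilscher and Zeidan that an extremal of a nonlinear optimal control problem on a time scale is a strict weak local minimum, with quadratic growth, when its second variation is coercive. As in their theorem, the data satisfy second order smoothness conditions, the cost multiplier equals one, and the equality control constraints have full rank. The proof consists of Taylor's formula and one elementary linear estimate. It does not need controllability, regressivity, or a rank condition on the endpoint constraints, and it improves the growth constant.

**Mathematics Subject Classification.** 49K15, 34N05.

**Keywords and phrases.** Time scale, optimal control, weak local minimum, second variation, coercivity, quadratic growth.

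## 1. Introduction

Let $\mathbb T\subseteq\mathbb R$ be a compact set with $a:=\min\mathbb T<b:=\max\mathbb T$. We study the problem

$$\text{minimize}\quad J(x,u):=K(x(a),x(b))+\int_a^b L(t,x(t),u(t))\,\Delta t \tag{C}$$

over pairs $(x,u)$ in the space $X:=\mathrm C^1_{\rm prd}([a,b]_{\mathbb T},\mathbb R^n)\times \mathrm C_{\rm prd}([a,\rho(b)]_{\mathbb T},\mathbb R^m)$ such that

$$x^\Delta(t)=f(t,x(t),u(t)),\qquad \psi(t,u(t))=0,\qquad t\in[a,\rho(b)]_{\mathbb T}, \tag{1.1}$$

$$\varphi(x(a),x(b))=0. \tag{1.2}$$

Here $\psi$ and $\varphi$ take values in $\mathbb R^k$ and $\mathbb R^r$. The symbols $\sigma$, $\rho$, $\mu$ denote the forward jump, the backward jump, and the graininess, see [3]. A pair $y=(x,u)\in X$ satisfying (1.1)–(1.2) is called *feasible*. A feasible $\hat y$ is a *strict weak local minimum* if $J(y)>J(\hat y)$ whenever $y\ne\hat y$ is feasible and $\|y-\hat y\|_\infty$ is small enough. The norm $\|\cdot\|_\infty$ is the supremum over $[a,\rho(b)]_{\mathbb T}$.

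Hilscher and Zeidan proved the sufficiency of a coercive second variation for the calculus of variations on time scales in [6], and derived necessary conditions for (C) in [7]. The sufficiency theorem for (C) is due to Šimon Hilscher and Zeidan ([13], Thm. 3.3), and theirs is the only proof of it known to us. It approximates the difference of two feasible pairs pointwise by a solution of the linearized constraints, which is built from the inverses of a fundamental matrix and of a controllability Grammian. A second lemma then transfers the coercivity through a chain of explicit estimates.

Approximating feasible increments by linearized ones, with one norm for neighborhoods and another for growth, is a classical scheme, see Maurer [9] and also [5]. Its abstract versions, such as ([12], Thm. 2.2), are set in Banach spaces and assume a surjective linearization. They do not apply directly to (C), since $\mathrm C_{\rm prd}$ is in general incomplete. In continuous time, Osmolovskii [10] works with error bounds of Hoffman's type [8], and in [11] he gives a shortened proof for a simpler problem with one inequality control constraint.

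The aim of this paper is to prove the full time scale theorem by an elementary form of this scheme (see Thm. 3.2). We keep the usual expansion of the cost, as in [13], and replace both approximation lemmas of that paper by a linear estimate with a proof of a few lines (Lem. 3.3). Two observations make this possible. First, the approximation is needed only in the norm that appears in the coercivity condition. Second, the endpoint error to be removed is itself produced by a solution of the linearized system, so it is reachable whether or not that system is controllable. The proof uses no Grammian, fundamental matrix, open mapping theorem, Hoffman lemma, weak compactness, or extension of the coercivity to measurable controls. The sensitivity theorem of [13], which is an application of the sufficiency theorem, is not treated here.

Section 2 contains the assumptions and notation. In Section 3 we prove the theorem and give examples, and Section 4 has concluding comments. The two lemmas are proved in Appendix A.

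## 2. The control problem and its linearization

We recall that a function belongs to $\mathrm C_{\rm prd}$ if it has finite one-sided limits and is continuous at all but finitely many right-dense points. Such functions are bounded, and $\mathrm C^1_{\rm prd}$ consists of their indefinite integrals. As usual for piecewise continuous controls, finitely many points with $\mu(t)=0$ are disregarded in equations and when two controls are compared. Gradients are row vectors. For $z=(\eta,v)\in X$ we put

$$\partial z:=\begin{pmatrix}\eta(a)\\ \eta(b)\end{pmatrix},\qquad \|z\|^2:=|\partial z|^2+\|z\|_2^2,\qquad\text{where}\quad \|g\|_2^2:=\int_a^b|g(t)|^2\,\Delta t .$$

With the above convention, $\|\cdot\|$ is a norm on $X$.

Fix a feasible pair $\hat y=(\hat x,\hat u)$, let $h:=(L,f,\psi)$, and write $\nabla h$ for the derivative with respect to $(x,u)$. Set

$$\mathcal A(t):=f_x(t,\hat y(t)),\quad \mathcal B(t):=f_u(t,\hat y(t)),\quad N(t):=\psi_u(t,\hat u(t)),\quad M:=\nabla\varphi(\partial\hat y).$$

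We make two assumptions.

**(B1)** The functions $K$ and $\varphi$ are $\mathrm C^2$ near $\partial\hat y$. For some $\varepsilon_1>0$ and all $t$, the function $h(t,\cdot)$ is twice differentiable on the open ball of radius $\varepsilon_1$ about $\hat y(t)$. Each $G\in\{h,\nabla h,\nabla^2h\}$ is rd-continuous in $t$ when its second argument is fixed in the union of these balls, and

$$\sup_t\big|G(t,\hat y(t)+\zeta)-G(t,\hat y(t))\big|\to0\quad\text{as }\zeta\to0. \tag{2.1}$$

**(B2)** The matrices $N(t)$, $t\in[a,\rho(b)]_{\mathbb T}$, and their one-sided limits have rank $k$.

Assumption (A2) of [13], read with Remark 2.3 there, consists of (B1), (B2), the full rank of $M$, and the invertibility of $I+\mu(t)\mathcal A(t)$ (regressivity).

**Remark 2.1.** All integrals below exist, for the following standard reason (cf. [6], Lem. 3). Let $y\in X$ with $\|y-\hat y\|_\infty<\varepsilon_1$, and suppose that (2.1) holds with $y$ in place of $\hat y$. Then $G(t,y(t))-G(t,y(t_0^\pm))\to0$ as $t\to t_0^\pm$, and so $G(\cdot,y(\cdot))\in\mathrm C_{\rm prd}$. In particular, $\nabla h$ and $\nabla^2h$ along $\hat y$ are in $\mathrm C_{\rm prd}$, hence bounded. By (2.1), $h(t,\cdot)$ is then Lipschitz near $\hat y(t)$ uniformly in $t$. The same argument therefore applies to $G=h$ and every $y$ close to $\hat y$. Finally, (B2) gives $N^\dagger:=N^T(NN^T)^{-1}\in\mathrm C_{\rm prd}$.

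Given $\hat p\in\mathrm C^1_{\rm prd}$, $\hat\lambda\in\mathrm C_{\rm prd}$, and $\hat\gamma\in\mathbb R^r$, we define

$$H(t,x,u):=L(t,x,u)+\hat p^\sigma(t)^Tf(t,x,u)+\hat\lambda(t)^T\psi(t,u),\qquad \ell:=K+\hat\gamma^T\varphi,$$

and we write $\hat H$, $\nabla\hat H$, $\nabla^2\hat H$ for the values at $(t,\hat y(t))$. We call $\hat y$ an *extremal* with these multipliers if it satisfies the weak Pontryagin maximum principle with cost multiplier one, that is,

$$\nabla\hat H(t)=\big(-\hat p^\Delta(t)^T,\ 0\big)\ \text{ on }[a,\rho(b)]_{\mathbb T},\qquad \nabla\ell(\partial\hat y)=\big(-\hat p(a)^T,\ \hat p(b)^T\big). \tag{2.2}$$

The constraints are linearized by the maps

$$Dz:=\big(\eta^\Delta-\mathcal A\eta-\mathcal Bv,\ Nv\big),\qquad Ez:=M\,\partial z,\qquad z=(\eta,v)\in X.$$

The elements of $\operatorname{Ker}D\cap\operatorname{Ker}E$ are the *admissible directions*. In this notation, the $M$-controllability assumed in [13] means that $E(\operatorname{Ker}D)=\mathbb R^r$. The *second variation* is the quadratic form on $X$ given by

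$$J''(z):=\frac12\,(\partial z)^T\,\nabla^2\ell(\partial\hat y)\,\partial z+\frac12\int_a^b z(t)^T\,\nabla^2\hat H(t)\,z(t)\,\Delta t .$$

Its coefficients are bounded and symmetric, so there is a constant $c_0$ with

$$|J''(z)-J''(w)|\le c_0\,\|z-w\|\,\|z+w\|,\qquad z,w\in X. \tag{2.3}$$

We also use the known fact that linear equations can be solved forward in time without regressivity, cf. ([4], Thm. 3). For completeness it is proved in Appendix A.

**Lemma 2.2.** *Let $\mathcal A\in\mathrm C_{\rm prd}$. There is a constant $c_1$ such that for every $g\in\mathrm C_{\rm prd}$ the problem $\xi^\Delta=\mathcal A\xi+g$, $\xi(a)=0$, has a solution $\xi\in\mathrm C^1_{\rm prd}$ with $\max_{\mathbb T}|\xi|\le c_1\|g\|_2$.*

## 3. Sufficiency *via* a distance estimate

In this section we state and prove the main result. The coercivity condition is that of ([13], Def. 3.1).

**Definition 3.1.** The form $J''$ is *coercive with constant* $\alpha>0$ if $J''(w)\ge\frac\alpha2\|w\|^2$ for every admissible direction $w$.

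**Theorem 3.2** (Sufficiency for problem (C))**.** *Let a feasible pair $\hat y$ satisfy* (B1) *and* (B2)*, and let* (2.2) *hold with multipliers $\hat p,\hat\lambda,\hat\gamma$. Assume that $J''$ is coercive with constant $\alpha>0$. Then for each $\beta\in(0,\alpha/2)$ there is $\delta>0$ such that*

$$J(y)-J(\hat y)\ge\beta\,\|y-\hat y\|^2\quad\text{for all feasible $y$ with }\|y-\hat y\|_\infty<\delta. \tag{3.1}$$

*In particular, $\hat y$ is a strict weak local minimum for* (C).

Theorem 3.3 of [13] follows by taking $\beta=\alpha/16$. The proof rests on the next lemma, which concerns only the linear maps $D$ and $E$. It is proved in Appendix A.

**Lemma 3.3.** *Under* (B1) *and* (B2) *there is a constant $c$ such that for every $z\in X$ some admissible direction $w$ satisfies*

$$\|z-w\|\le c\,\big(\|Dz\|_2+|Ez|\big).$$

*Proof of Theorem 3.2.* Let $y$ be feasible and put $z=(\eta,v):=y-\hat y$. All symbols $o(\cdot)$ refer to $\|z\|_\infty\to0$ and are uniform in $y$ and $t$. By (2.1), $\eta^\Delta=f(\cdot,y)-f(\cdot,\hat y)$ tends to zero uniformly. Since $\eta(a)\to0$, we get $\partial z\to0$, even when $b$ is left-scattered. Thus (B1) allows us to use Taylor's formula up to order two, at $\partial\hat y$ and, uniformly in $t$, at $\hat y(t)$.

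*Step 1 (the constraints).* Subtract the constraints (1.1)–(1.2) for $\hat y$ from those for $y$ and expand to first order. This gives $|(Dz)(t)|=o(|z(t)|)$ and $|Ez|=o(|\partial z|)$. Hence $\|Dz\|_2+|Ez|=o(\|z\|)$, and Lemma 3.3 provides an admissible direction $w$ with

$$\|z-w\|=o(\|z\|). \tag{3.2}$$

*Step 2 (the cost).* Since both pairs are feasible,

$$J(y)-J(\hat y)=\ell(\partial y)-\ell(\partial\hat y)+\int_a^b\big\{H(t,y)-\hat H-(\hat p^\sigma)^T\eta^\Delta\big\}\,\Delta t .$$

Integration by parts and (2.2) give

$$\int_a^b(\hat p^\sigma)^T\eta^\Delta\,\Delta t=\hat p^T\eta\,\Big|_a^b-\int_a^b(\hat p^\Delta)^T\eta\,\Delta t=\nabla\ell(\partial\hat y)\,\partial z+\int_a^b\nabla\hat H\,z\,\Delta t .$$

We substitute this and expand to second order, recalling that $\hat p$ and $\hat\lambda$ are bounded:

$$\begin{aligned}J(y)-J(\hat y)&=\big\{\ell(\partial y)-\ell(\partial\hat y)-\nabla\ell(\partial\hat y)\,\partial z\big\}+\int_a^b\big\{H(t,y)-\hat H-\nabla\hat H\,z\big\}\,\Delta t\\&=J''(z)+o(\|z\|^2).\end{aligned}$$

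*Step 3 (coercivity).* By (3.2) and (2.3) we have $\|w\|=(1+o(1))\|z\|$ and $J''(z)=J''(w)+o(\|z\|^2)$. Therefore

$$J(y)-J(\hat y)=J''(w)+o(\|z\|^2)\ge\Big(\frac\alpha2+o(1)\Big)\|z\|^2,$$

which proves (3.1). ∎

**Remark 3.4.** The use of an integral norm in (3.2) matters. Lemma 3.4 of [13] asserts that, for each $\varepsilon>0$ and all feasible $y$ close enough to $\hat y$, one can achieve the pointwise bound

$$|z(t)-w(t)|\le\varepsilon\Big\{|\partial z|+\int_a^b|z(s)|\,\Delta s\Big\}. \tag{3.3}$$

This can fail when $\psi$ is nonlinear. Take $\mathbb T=[0,1]$, $n=1$, $m=2$, $K=L=0$, $f=0$, $\psi=u_2-u_1^2$, $\varphi=x(0)$, and $\hat y=0$. The hypotheses of that lemma hold, and admissible directions have $v_2=0$. The pair with $x=0$, $u=(\theta,\theta^2)$ on $[0,\tau)$, and $u=0$ elsewhere is feasible. For a small fixed $\theta>0$, estimate (3.3) would give $\theta^2\le\varepsilon\tau\sqrt{\theta^2+\theta^4}$ for all $\tau\in(0,1)$, which is false.

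The difficulty lies in the passage from (A.19) to (A.20) in [13], where a pointwise term is bounded by an integral. As Theorem 3.2 shows, the sufficiency theorem itself is unaffected.

The first example below is covered by Theorem 3.2 but not by ([13], Thm. 3.3). The second shows that (B2) cannot be omitted.

**Example 3.5.** On $\mathbb T=[0,1]\cup[2,3]$, minimize $\int_0^3(u_1^2-u_2^2-x^2)\,\Delta t$ subject to

$$x^\Delta=-x+u_2,\qquad u_2-u_1^3=0,\qquad x(0)=x(3)=0 .$$

The pair $\hat y=0$ is an extremal with zero multipliers, and (B1), (B2) hold with $N=(0,1)$. The space $\operatorname{Ker}D$ is given by $v_2=0$ and $\eta^\Delta=-\eta$. Since $1+\mu(1)\mathcal A(1)=0$, its elements satisfy $\eta(2)=\eta(3)=0$. The system is thus neither regressive nor $M$-controllable. An admissible direction $w$ has $\eta=0$, so $J''(w)=\int_0^3v_1^2\,\Delta t=\|w\|^2$. By Theorem 3.2, $\hat y$ is a strict weak local minimum.

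**Example 3.6.** On $\mathbb T=[0,1]$, minimize $-\int_0^1u^2\,dt$ subject to $x'=0$, $u(t)\,(t-u(t))=0$, and $x(0)=0$. Again $\hat y=0$ is an extremal with zero multipliers and (B1) holds, but $N(t)=t$ loses rank at $t=0$. The only admissible direction is zero, so $J''$ is coercive. However, the feasible control equal to $t$ on $[0,\tau)$ and to $0$ elsewhere has supremum norm $\tau$ and cost $-\tau^3/3$. Hence $\hat y$ is not a weak local minimum.

## 4. Conclusions

Under the smoothness assumption (B1) and the rank assumption (B2), coercivity with constant $\alpha$ at an extremal of (C) gives quadratic growth with every constant below $\alpha/2$. Beyond Taylor's formula and integration by parts, the proof needs one linear initial value problem and the choice of a basis in a subspace of $\mathbb R^r$. Controllability keeps its role in the necessary conditions of [7], where it ensures that the cost multiplier can be taken equal to one. Once such multipliers are given, it is not needed for sufficiency.

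## A. Proofs of the lemmas

*Proof of Lemma 2.2.* We use Bielecki's weighted norm [2]. Put $\kappa:=2\|\mathcal A\|_\infty+1$ and equip the continuous functions on $\mathbb T$ with the complete norm $\max_t e^{-\kappa t}|\xi(t)|$. By convexity, the ordinary exponential satisfies $(e^{\kappa t})^\Delta\ge\kappa e^{\kappa t}$, so that $\int_a^te^{\kappa s}\,\Delta s\le e^{\kappa t}/\kappa$. Hence the operator $(V\xi)(t):=\int_a^t\mathcal A\xi\,\Delta s$ has norm at most $1/2$.

Let $q(t):=\int_a^tg\,\Delta s$ and $\xi:=\sum_{j\ge0}V^jq$. Then $\xi(t)=\int_a^t(\mathcal A\xi+g)\,\Delta s$, so $\xi\in\mathrm C^1_{\rm prd}$ solves the problem. Moreover,

$$\max|\xi|\le2e^{\kappa(b-a)}\max|q|\le2e^{\kappa(b-a)}\sqrt{b-a}\;\|g\|_2 .\qquad∎$$

The next proof treats the surjective map $D$ first and the finite rank map $E$ second, as in the classical closed image lemma, see [1]. Its first correction also occurs within the construction in ([13], App. A).

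*Proof of Lemma 3.3.* Choose a basis of the subspace $E(\operatorname{Ker}D)\subseteq\mathbb R^r$ and a preimage in $\operatorname{Ker}D$ of each basis vector. This defines a linear map $R:E(\operatorname{Ker}D)\to\operatorname{Ker}D$ with $ER=I$. It is bounded, because its domain is finite dimensional.

Given $z\in X$, write $Dz=(g,\pi)$ and put $\nu:=N^\dagger\pi$. Let $\xi$ be the solution of $\xi^\Delta=\mathcal A\xi+\mathcal B\nu+g$, $\xi(a)=0$, from Lemma 2.2. Since $N^\dagger$ and $\mathcal B$ are bounded, the pair $z_1:=(\xi,\nu)\in X$ satisfies

$$Dz_1=Dz,\qquad \|z_1\|\le c_2\|Dz\|_2,$$

with $c_2$ independent of $z$. As $z-z_1\in\operatorname{Ker}D$, we may define

$$w:=(z-z_1)-RE(z-z_1).$$

Then $Dw=0$ and $Ew=0$, so $w$ is admissible, and

$$\|z-w\|\le\|z_1\|+\|R\|\,\big(|Ez|+|M|\,\|z_1\|\big)\le c\,\big(\|Dz\|_2+|Ez|\big).\qquad∎$$
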